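# A Sharp Feasibility Threshold for Randomly Ordered Constrained Path Tours on Ramanujan Graphs of Large Even Degree

Claude

*Autonomous unpublished manuscript*

**Abstract**

The constrained shortest path tour problem asks for a route that visits $N$ disjoint node subsets in a prescribed order and never reuses a link. We ask how large $N$ can be before such a route ceases to exist, in an undirected $r$-regular network with $n$ nodes and fixed even $r\ge4$. Let $N^*=n\log((r-1)!!)/\log n$. Counting shows that, in every such network, almost no order is feasible once $N\ge(1+\varepsilon)N^*$.

We prove that all non-bipartite Ramanujan graphs of sufficiently large even degree attain this bound as $n\to\infty$. For every choice of $N\le(1-\varepsilon)N^*$ subsets, almost every order is feasible, and a randomized polynomial-time algorithm finds a route through all the subsets. The network need not be random, and nothing is assumed about its girth. The same threshold governs edge-disjoint paths between two prescribed node sets under a random matching. The results concern feasibility and do not optimize length.

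**Keywords:** *Path tours, Edge-disjoint paths, Ramanujan graphs, Sharp thresholds, Randomized algorithms.*

## 1 Introduction

Ferone, Festa, Guerriero and Laganà [11] introduced the constrained shortest path tour problem ($\mathcal{CSPTP}$) to model routing through ordered node subsets when each link can be used only once. They proved it **NP**-complete and tested algorithms on instances where the number $N$ of subsets grows with the network. Their model raises a question that comes before optimization: how many ordered subsets can a sparse network serve?

We study the undirected case, which is also known as ordered waypoint routing and embeds in the directed model by a standard gadget [4]. For fixed $N$ it can be solved in polynomial time by the algorithm of Zhao and Xiao [21].

For growing $N$, the closest results concern edge-disjoint paths. Strong expanders of constant degree can connect $\Theta(n/\log n)$ pairs. This was shown for random graphs by Broder, Frieze, Suen and Upfal [7] (in the corresponding form for growing degree), for random regular graphs by Frieze and Zhao [15], and for expanders by Frieze [13] and by Alon and Capalbo [3]. Draganić and Nenadov [10] route $c\,nr\log(r/\lambda)/\log n$ pairs online, where $r>200$ is the degree, $\lambda$ bounds the nontrivial eigenvalues, $\lambda/r$ is small, and $c$ is an unspecified constant. These theorems allow adversarial pairs, but they leave a constant factor open. A node-disjoint variant on random graphs was studied numerically in [9].

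We determine the leading constant on Ramanujan graphs of large even degree, for arbitrary subsets in a random order. We know of no earlier result of this kind for these graphs. The contributions are:

- an upper bound for every regular network of even degree, obtained by counting as in Shannon's bound for telephone exchanges [20];
- a matching lower bound for every non-bipartite Ramanujan graph of large even degree, including the non-bipartite graphs of Lubotzky, Phillips and Sarnak [18];
- a polynomial-time algorithm that attains the lower bound and misses no subset.

The difficulty is that the last paths must be found after most of the network has been consumed. Expansion of the original graph says little about what remains, and a fixed graph has no unexposed randomness. We therefore choose each path so that, averaged over its random destination, it has exactly the law of a random trail. This makes the probabilities of prospective paths into martingales, and a bound on their collisions then persists throughout the algorithm.

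Several ingredients come from earlier work. Splitting an expander and moving terminals by flows appear in [8, 14]. Counting non-backtracking walks is central to [2, 17]. Comparing two paths in a common environment is familiar from directed polymers [6], and our coupling is in the spirit of channel simulation [16].

Section 2 states the results, Section 3 describes the algorithm, and Section 4 analyzes it. Section 5 lists the remaining restrictions. Appendix A proves the counting bound and the auxiliary lemmas.

## 2 Problem description

Let $G$ be a simple $r$-regular graph on $n$ nodes, with $r\ge4$ even and fixed. Logarithms are natural, and "whp" means with probability tending to one as $n\to\infty$. We use the following terms.

- A *trail* is a walk with no repeated edge.
- An order of disjoint nonempty node subsets $T_1,\dots,T_N$ is *feasible* if some trail visits a node of each subset in that order. Other visits in between are allowed, as in [11].
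- A *pairing* of a graph with even degrees divides the edges at every node into pairs.
- A sequence of graphs is *nearly Ramanujan* if all adjacency eigenvalues except one copy of $r$ have absolute value at most $\lambda=2\sqrt{r-1}+o(1)$.

Non-bipartite Ramanujan graphs are nearly Ramanujan, and so are random regular graphs whp [12]. Put

$$h=\log\big((r-1)(r-3)\cdots3\cdot1\big),\qquad N^*=\frac{hn}{\log n}.$$

Thus $G$ has $e^{hn}$ pairings.

**Theorem 1** *Fix an even $r\ge4$ and $\varepsilon>0$. In any $r$-regular graph, for any $N\ge(1+\varepsilon)N^*$ disjoint subsets, the fraction of feasible orders is $e^{-\Omega(n)}$.*

Proof: See Appendix A.

**Theorem 2** *There is an absolute constant $r_0$ with the following property. Fix an even $r\ge r_0$, a number $\varepsilon>0$, and a nearly Ramanujan sequence of $r$-regular graphs. For any $N\le(1-\varepsilon)N^*$ disjoint nonempty subsets, a uniformly random order is feasible whp. A randomized algorithm finds a corresponding trail whp, in time polynomial in $n$.*

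Proof: See Sections 3 and 4.

**Corollary 3** *For the graphs of Theorem 2, take any two disjoint sets of $N$ nodes and match them uniformly at random. If $N\le(1-\varepsilon)N^*$, then whp all matched pairs can be joined by edge-disjoint paths. If $N\ge(1+\varepsilon)N^*$, then whp they cannot.*

Proof: See Section 4.3.

Dividing the number of edges by the typical distance suggests the constant $\frac r2\log(r-1)$. The true constant $h=\frac r2(\log r-1)+O(1)$ is strictly smaller.

## 3 Solution approach

Choose one *waypoint* in each subset. We build a closed trail through the waypoints in their cyclic order, which is uniformly random. The connection from a waypoint to its successor is called a *request*. The algorithm first sets aside a small reserve of edges. A construction phase then serves most requests, and a repair phase serves the rest.

After rescaling $\varepsilon$, we may assume $0<\varepsilon<1/10$ and $2\le N\le(1-10\varepsilon)N^*$. Set

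$$q=r-1,\qquad \alpha=\frac{\varepsilon^2}{10r\log r},\qquad \beta=\frac{\alpha}{\log r},\qquad \zeta=\frac{\varepsilon^2\beta}{5r^2\log r},$$

$$\ell=\lceil (r/\varepsilon)\log n\rceil,\qquad t=\lceil(1+\alpha)\log_q n\rceil .$$

One more constant, $\delta>0$, is chosen last and is sufficiently small in terms of all the others. **Constants hidden in $O(\cdot)$ do not depend on $\delta$.**

### 3.1 The reserve

Write $\partial X$ for the set of edges leaving $X$. A graph is a *$\gamma$-expander* if $|\partial X|\ge\gamma|X|$ whenever $X$ contains at most half of its nodes.

**Lemma 4** *A $\gamma$-expander with $n'\le n$ nodes and maximum degree at most $r$ has the following properties. Constants depend only on $\gamma$ and $r$, and all objects can be computed in polynomial time.*

*(a) Nonempty node sets $X,Y$ are at distance $O(\log(2n/|X|)+\log(2n/|Y|))$.*

*(b) Two distributions on the nodes, each of squared Euclidean norm at most $\Lambda/n$ with $\Lambda\ge2$, have a coupling of expected distance $O(\log\Lambda)$.*

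*(c) Place $k\le n$ sources and $k$ sinks, with at most three of these terminals at any node. Suppose every connected set $X$ with $|X|\le n'/2$ contains at most $\max\{1,|\partial X|/2\}$ terminals. Then the sources can be joined to the sinks, in some matching, by edge-disjoint paths with $O(k\log(2n/k))$ edges in total.*

*(d) For some $\gamma'>0$, during any online sequence of at most $\gamma'n'$ edge deletions, one can maintain a decreasing node set, called the core. The core induces a $\gamma'$-expander in the remaining graph, and it misses $O(i)$ nodes after $i$ deletions.*

Part (d) is the bounded-degree form of the expander pruning theorem of Saranurak and Wang [19]. Nodes that have left the core are called *pruned*.

**Lemma 5** *In a graph as in Theorem 2, one can find whp, in polynomial time, six edge-disjoint spanning $6$-expanders $H_1,\dots,H_6$ whose union has maximum degree at most $r/100$.*

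**Lemma 6** *For every $\eta>0$ there is $\gamma>0$ such that the following holds. Given one of the graphs $H_i$ and a set $W$ of at most $\gamma n$ nodes, one can find in polynomial time a subgraph that contains $W$, has at most $\eta n$ edges, and is a $\gamma$-expander.*

Proofs: See Appendix A.

Take a small $\eta$, the corresponding $\gamma$ from Lemma 6, and $\gamma'$ from Lemma 4(d). The reserve is built as follows, without looking at the order.

1. Greedily choose a set $W$ of $\lfloor\kappa n\rfloor$ *ports* at pairwise distance greater than $4/\gamma'$ in $G$. Here $0<\kappa\le\gamma$ is a constant.

2. Apply Lemma 6 in $H_1,\dots,H_4$ to obtain $\gamma$-expanders $R,Q_0,Q_1,S$ containing $W$.

3. Cut disjoint subtrees, called *bundles*, from a rooted spanning tree of $S$. A lowest node with at least $L$ ports in its subtree has at most $rL$ ports there, so such subtrees can be removed one after another. Take $2N$ *small* bundles with $L=\lceil\sqrt\delta\log n\rceil$, which use at most half of the ports. Then take $\Omega(n/\log n)$ *large* bundles with $L=\lceil\log n\rceil$.

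4. Choose a port as the *root* of each small bundle. Use Lemma 4(c) in $H_5$ to join each waypoint to two roots, with $o(n)$ edges in total. Call its two bundles its *departure* and *arrival* bundles.

5. Consider the nodes of odd degree in the union of $R,Q_0,Q_1,S$ and the paths of step 4. Split them into equal halves and join the halves in $H_6$ by Lemma 4(c).

Let $G'$ be obtained by deleting all edges chosen in steps 2, 4 and 5. Its degrees are even and at least $0.99r$. Only $O(\eta\log(1/\eta)n)$ edges were deleted, with a constant depending only on $r$. Call a node *touched* if its degree in $G'$ is less than $r$, and choose $\eta$ so that at most $\zeta n$ nodes are touched.

We maintain cores of $R,Q_0,Q_1$ by Lemma 4(d). The algorithm gives up if a deletion limit would be exceeded.

### 3.2 Construction phase

In this phase, "the core" means the core of $R$.

#### 3.2.1 Walks and weights

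A *dart* is an edge of $G'$ with a direction. A pairing $\sigma$ of $G'$ permutes the darts: $\sigma e$ leaves the head of $e$ along the edge paired with $e$ there.

From now on, a *walk* with $j$ steps is a non-backtracking sequence of darts $P=(e_0,\dots,e_j)$. Its *nodes* are the heads of $e_0,\dots,e_{j-1}$. A pairing $\sigma$ *contains* $P$ if $\sigma e_i=e_{i+1}$ for all $i<j$.

The algorithm gradually fixes pairs of edges. The current *weight* $w(P)$ is the probability that a uniformly random completion of the fixed pairs contains $P$. We write $w_0(P)$ for the initial weight.

Let $B$ be the transition matrix of the non-backtracking random walk on the darts of $G'$. It is doubly stochastic. Let $M_i(u,v)$ count the non-backtracking walks with $i$ edges from $u$ to $v$ in $G$. A walk is *fine* if:

- **(F1)** at most $\beta\log n$ of its nodes, counted with multiplicity, are touched;
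- **(F2)** at most $\delta\log_r n$ of its nodes repeat an earlier one;
- **(F3)** any two of its nodes $u,v$ that are $i\le t$ steps apart satisfy $M_i(u,v)\le n^{3\alpha}$;
- **(F4)** $B^t(e_i,e_{i+t})\le n^{2\delta-1}$ whenever both darts occur.

Subwalks of fine walks are fine. A walk is *light* if $w(P)\le n^{-1-\varepsilon}$. For darts $a,b$, let $\nu(a,b)$ be the total weight of the fine light walks from $a$ to $b$ with at most $\ell$ steps. Call $a$ *good* if

$$\sum_b\nu(a,b)^2\le n^{5\delta-1}.$$

#### 3.2.2 Blocks

Make each edge of $G'$ a *seed* independently with probability $1/\log^2n$. Initially, exactly the seeds are *reached*. A *frontier* is a dart whose edge is reached but is not yet paired at its head.

A *step* from a frontier pairs its edge with a uniformly random other unpaired edge at its head. If that edge was already reached, the step is *closing* and two frontiers disappear. Otherwise that edge becomes reached, and the frontier moves along it.

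A *block* from a frontier $a$ consists of successive steps. It stops at the first of these events:

1. a closing step occurs;
2. the walk traced is light, with weights taken at the start of the block, and the head of its last dart is in the core;
3. $\ell$ steps have been made.

A block is *usable* if it is fine and stops by rule 2 without closing. It then gives a trail of newly reached edges from the head of $a$ to a core node, which we call its *end*.

Figure 1 gives the procedure. A waypoint is *available* if its successor has not been read and its departure bundle has a port in the core.

```
repeat
  1. Take steps from frontiers whose heads are outside the core,
     until no such frontier remains.
  2. If fewer than n/log^2 n waypoints are available, stop.
     If fewer than n/log^4 n frontiers are good, give up.
  3. Choose an available waypoint u and a good frontier a that
     minimize the distance in the core from a port of u's departure
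     bundle to the head of a. Delete a shortest such path from R.
  4. Compute the law of the block from a, and the probability p
     that it is usable.
  5. If p < n^(-delta), draw a block from this law.
     Otherwise, with probability 1-p, draw it conditioned to be
     unusable, and with probability p call SERVE(u,a).
  6. Fix the pairs of the block drawn.
```

*Figure 1: Construction phase.*

We now describe SERVE. The successors read so far divide the waypoints into chains. Given the past, the successor of $u$ is uniform among the first waypoints of the other chains. Assign distinct core nodes to these candidates, using a port of the candidate's arrival bundle whenever one is in the core.

Compute a coupling of minimum expected core distance between the uniform law on the assigned nodes and the law of the end of a block conditioned to be usable. Only now read the successor $v$, and draw a usable block according to this coupling, conditionally on the node assigned to $v$.

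If that node was assigned as a port of $v$'s arrival bundle, join it to the end of the block by a shortest core path, and delete this path from $R$. The request is then served by the two paths in $H_5$, the two bundles, the two paths in $R$, and the block. Otherwise the request is left for the repair phase.

There are $n^{O(1)}$ walks with at most $\ell$ steps, and the coupling is found by linear programming. Each iteration therefore takes polynomial time.

### 3.3 Repair phase

The two ends of each unserved request are already joined to distinct ports, namely the roots of its small bundles. Call a large bundle *sound* if at least $\frac12\log n$ of its ports lie in all three cores. We run rounds with $i=0,1,0,1,\dots$ until no request remains. At the start of a round, all ends lie in the core of $Q_i$.

1. If $k$ requests remain, choose $2k$ sound large bundles not chosen before, and give up if there are too few. In each, choose as root a port in all three cores.

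2. Move the $2k$ ends to these roots, in some matching, along edge-disjoint paths in the core of $Q_i$. Delete the paths from $Q_i$.

3. Consider the requests in turn. If both bundles of a request still have a port in the core of $R$, serve it through these bundles and a shortest core path. Delete that path from $R$.

Lemma 4(c) applies in step 2. Indeed, a connected set with $s\ge2$ ports has at least $2s/\gamma'$ nodes, so it has at least $2s$ boundary edges if it is at most half of the core. The ends of unserved requests stay at their new roots. These lie in the core of $Q_{1-i}$, which did not change during the round.

## 4 Analysis

### 4.1 The law of the pairs

When the construction phase ends, complete the fixed pairs uniformly at random to a pairing $\sigma$.

**Lemma 7** *For every set of pairings, the probability that a uniform completion lies in that set is a martingale during the construction phase. In particular, $\sigma$ is uniform and independent of the seeds.*

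Proof: Condition on everything the algorithm has seen. The successor read by SERVE is uniform among the candidates, so SERVE draws a block with exactly the law conditioned on usability. In both cases of line 5, the block therefore has its unconditioned law. The possible blocks partition the current completions, and each is drawn with probability proportional to the size of its part. The same holds for a single step in line 1. This is the martingale property. Applying it to individual pairings, conditionally on the seeds, gives the last assertion. ■

**Lemma 8** *There is a constant $K$, independent of $\delta$, such that whp:*

*(a) for all but $\varepsilon n/\log r$ darts $e$, the walk $(\sigma^{-\ell}e,\dots,\sigma^{\ell}e)$ is fine;*

*(b) for all but $\varepsilon n/\log r$ darts $e$, one of $\sigma e,\dots,\sigma^Ke$ has its head in $R$;*

*(c) for all but $o(n)$ darts, following $\sigma$ leads to a seed within $\log^3n$ steps.*

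Proof: See Appendix A.

### 4.2 Ends of blocks stay spread out

The next lemma is the central estimate. It holds however much of $G'$ has been consumed.

**Lemma 9** *Whp, at every execution of line 2, at most $n^{1-\delta}$ darts are not good.*

Proof: It suffices to show that $\sum_{a,b}\nu(a,b)^2\le n^{4\delta}$ at all these times. This is the sum of $w(P)w(P')$ over ordered pairs of fine light walks, each with at most $\ell$ steps, that have the same first dart and the same last dart. The first and last nodes of $P'$ are nodes of $P$. We distinguish two cases.

*Case 1: $P'$ has no $t$ consecutive nodes outside $P$.*

Cut $P'$ greedily at nodes of $P$ into at most $2\ell/t+1$ pieces with at most $t$ edges each. A piece is specified by its final node, its length, and one of at most $n^{3\alpha}$ walks, by (F3). We have

$$3\alpha(2\ell/t+1)\le0.6\,\varepsilon+3\alpha<\varepsilon,$$

so each $P$ admits at most $n^\varepsilon$ such walks $P'$. Each has weight at most $n^{-1-\varepsilon}$. For a given first dart and number of steps, the weights sum to one, so $\sum_Pw(P)\le rn\ell$. This case contributes at most $r\ell$.

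*Case 2: $P'$ has $t$ consecutive nodes outside $P$.*

Extend them to a maximal such run. This gives a fine subwalk $Z$ of $P'$ with between $t$ and $\ell$ steps and no node in common with $P$. Its first dart leaves a node of $P$, and its last dart enters one. Call any walk with these properties an *excursion* from $P$.

For fixed numbers of steps before and after $Z$, the extensions of $Z$ are mutually exclusive events. Hence the walks $P'$ containing $Z$ have total weight at most $(\ell+1)^2w(Z)$. This case therefore contributes at most $(\ell+1)^2X$, where

$$X=\sum_P\ \sum_{Z\text{ excursion from }P}w(P)w(Z)$$

and $P$ now ranges over all walks with between $1$ and $\ell$ steps.

The index set of this sum does not change over time. Completions at distinct nodes are independent, so $w(P)w(Z)$ is the probability that a completion contains both walks. By Lemma 7, $X$ is a nonnegative martingale.

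It remains to bound its initial value. Write $B(Z)$ for the product of the entries of $B$ along $Z$. A first visit to a node contributes the same factor to $w_0(Z)$ and to $B(Z)$. A repeated visit contributes at most $1$ to the former and at least $1/r$ to the latter. Thus (F2) gives

$$w_0(Z)\le n^\delta B(Z).\tag{1}$$

Given $P$, there are at most $(r\ell)^2\ell$ choices for the first dart, last dart and length of $Z$. Fix them. By (F4), the fine walks from the first dart put $B$-mass at most $n^{2\delta-1}$ on each dart at step $t$. This bound persists at later steps because $B$ is doubly stochastic. Consequently the initial value of $X$ is at most

$$rn\ell\cdot(r\ell)^2\ell\cdot n^{3\delta-1}=n^{3\delta+o(1)}.$$

By the maximal inequality for nonnegative martingales, whp $X$ never exceeds $n^{7\delta/2}$. Adding the two cases proves the lemma. ■

### 4.3 Completion of the tour

**Lemma 10** *Whp the construction phase does not give up, deletes $O(\delta n)$ edges from $R$, and leaves $O(\sqrt\delta\,n/\log n)$ requests unserved.*

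Proof: *Use of the reserve.* Closing blocks are no more numerous than seeds, and whp there are $O(n/\log^2n)$ seeds. Every step has probability at least $1/r$, so every other block has at least $\log_rn$ steps. There are thus $O(n/\log n)$ iterations. By Lemma 4(a), each path in line 3 has $O(\log\log n)$ edges, for a total of $o(n)$.

In a call of SERVE, the frontier is good and $p\ge n^{-\delta}$. The law of the end of a usable block then has squared norm at most $rn^{7\delta-1}$. The law of the assigned node has squared norm $O(\log^2n/n)$. By Lemma 4(b), the deleted path has conditional expected length $O(\delta\log n)$, and its length is always $O(\log n)$. Azuma's inequality shows that these paths have $O(\delta n)$ edges in total, whp.

Hence the deletion limit is not reached, and $O(\delta n)$ nodes are pruned. Only $O(\sqrt\delta\,n/\log n)$ small bundles can lose all their ports. This gives the claimed number of unserved requests, provided the phase does not run out of good frontiers. We now exclude that possibility.

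*Number of blocks.* Every block belongs to one of the following classes.

- At most $N$ blocks are drawn by SERVE.
- There are $o(n/\log n)$ closing blocks.
- At most $rn/\ell\le\varepsilon n/\log n$ blocks have $\ell$ steps.
- At most $\varepsilon n/\log n$ non-closing blocks are not fine, because all darts of such a block are exceptions in Lemma 8(a).
- Whp, $o(n/\log n)$ usable blocks are drawn when $p<n^{-\delta}$, because their expected number is $O(n^{1-\delta})$.

The number $b$ of blocks therefore satisfies

$$b\le N+(2\varepsilon+o(1))\,n/\log n.\tag{2}$$

*Extra steps.* Call a step *extra* if it is taken in line 1, or in a block that is already light. Such a step is taken at a node outside the core. Divide the darts from which extra steps are taken into maximal runs $e,\sigma e,\sigma^2e,\dots$ in which only the first dart may have its head in $R$.

A run starts at a pruned node, at a seed, or immediately after the last non-extra step of a block. There are thus $O(\delta n)$ runs. All but the last $K$ darts of a run are exceptions in Lemma 8(b). For small $\delta$, there are consequently at most $2\varepsilon n/\log r$ extra steps.

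*Counting information.* Let $\pi$ be the fraction of all pairings of $G'$ that contain the pairs fixed in the phase. It is the product of the probabilities of the individual steps. The non-extra steps of one block contribute at least $n^{-1-\varepsilon}/r$, and each extra step contributes at least $1/r$. By (2) and $h\ge1$,

$$-\log\pi\le b\big((1+\varepsilon)\log n+\log r\big)+2\varepsilon n\le(1-4\varepsilon)hn.\tag{3}$$

Suppose that the phase gives up in line 2. By Lemma 9, at most $2n/\log^4n$ frontiers remain. Follow $\sigma$ from an unreached edge to the first reached edge. The reverse of the dart so found is a frontier. By Lemma 8(c), the number of unreached edges is therefore at most $2n/\log n+o(n)=o(n)$.

All but $o(n)$ nodes are then completely paired, and at most $\zeta n\le\varepsilon n$ of them are touched. Hence $-\log\pi\ge(1-\varepsilon-o(1))hn$, which contradicts (3). ■

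**Proof of Theorem 2.** Assume the conclusion of Lemma 10. Each request served in the repair phase deletes $O(\log n)$ edges from $R$. Thus $O(\sqrt\delta\,n)$ nodes are ever pruned from $R$.

Whenever a request survives a round, one of its two bundles has lost all its ports from the core of $R$. Bundles are disjoint and are chosen only once, so this happens $O(\sqrt\delta\,n/\log n)$ times. The sum of $k$ over all rounds is therefore $O(\sqrt\delta\,n/\log n)$. By Lemma 4(c) and (d), $O(\sqrt\delta\,n)$ edges and nodes are removed from $Q_0$ and $Q_1$.

For small $\delta$, no deletion limit is reached. Moreover, only $O(\sqrt\delta\,n/\log n)$ of the $\Omega(n/\log n)$ large bundles are ever chosen or cease to be sound. The repair phase thus never gives up, and it ends with every request served.

Each path in $H_5$ and each bundle serves at most one request. Paths in $R,Q_0,Q_1$ are deleted when used, and blocks use newly reached edges of $G'$. The routes are therefore edge-disjoint, and their concatenation is the required trail. ■

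**Proof of Corollary 3.** For feasibility, give each source only a departure bundle and each sink only an arrival bundle. The partner of any unread source is uniform among the remaining sinks, so the algorithm and its analysis apply unchanged.

Conversely, a family of edge-disjoint paths extends to a pairing of $G$. That pairing, together with the edge used at each of the $2N$ terminals, determines the matching. Hence at most $e^{hn}r^{2N}$ matchings are feasible. This is $o(N!)$ when $N\ge(1+\varepsilon)N^*$. ■

## 5 Conclusions and future work

On nearly Ramanujan graphs of large even degree, the number of pairings determines how many subsets can be visited in a random order. No network of the same size and degree does asymptotically better. The threshold can be approached in polynomial time, so the worst-case hardness of finding a feasible tour does not lower it.

Several restrictions remain. The order must be random, and we make no claim about the constant for worst-case orders. We have not treated small or odd degrees, bipartite graphs, or directed networks. The exponent of the running time depends on $r$ and $\varepsilon$. Finally, the algorithm does not minimize length, and the optimal length below the threshold is not determined here.

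## Appendix A

**Proof of Theorem 1.** A feasible order induces a feasible order on every subfamily, so we may assume $N=\lceil(1+\varepsilon)N^*\rceil$. The consecutive edges of a trail can be paired and extended to a pairing of $G$. A feasible order is thus determined by a pairing, a directed first edge, and the $N$ positions along the trail at which the subsets are visited. There are at most

$$e^{hn}\cdot rn\cdot\binom{rn}{N}=e^{hn+o(n)}$$

feasible orders, whereas $N!=e^{(1+\varepsilon)hn+o(n)}$. ■

**Proof of Lemma 4.** (a) Adding its neighbors enlarges a set by a factor of at least $1+\gamma/r$, as long as it has at most half of the nodes. Grow $X$ and $Y$ until each has more than half.

(b) Let $f$ be 1-Lipschitz with median zero. By (a), at most $O(ne^{-cs})$ nodes satisfy $|f|>s$, for some $c>0$. By Cauchy–Schwarz, either distribution gives these nodes mass $O(\sqrt\Lambda\,e^{-cs/2})$. Both expectations of $|f|$ are therefore $O(\log\Lambda)$. Kantorovich duality gives the coupling.

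(c) Summing the hypothesis over components verifies the cut condition, so an integral flow serving all terminals exists. Build it by shortest augmenting paths.

Suppose $j$ sources remain. Let $X$ be the set reached from them within some number of residual steps. Assume that $|X|\le n'/2$ and that $X$ contains no remaining sink. It has at most $j$ components, and hence at most $j+|\partial X|/2$ terminals. This bounds the net flow out of $X$, so at least $|\partial X|/4-j/2$ edges can be traversed outward in the residual graph. At least $j/2$ can be traversed outward as well, since the flow can be completed and residual capacities are at most two. Averaging these bounds gives at least $|\partial X|/8$ such edges.

Thus $X$ grows geometrically from size at least $j/3$. The same holds backward from the sinks, so some augmenting path has length $O(\log(2n/j))$. Sum over $j\le k$ and decompose the flow into paths. ■

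**Proof of Lemma 5.** By Petersen's theorem, $G$ decomposes into 2-factors. Give each $H_i$ its own factor of degree $s=2\lfloor r/2400\rfloor$. Assign every other edge independently to at most one $H_i$, with probability $1/2400$ for each $i$. Then cancel these random assignments at every node that received more than $r/200$ of them. The degree bound follows.

If $|X|\le10^{-4}n$, the expander mixing lemma shows that $X$ induces average degree at most $10^{-4}r+\lambda$ in $G$. Each factor therefore has at least $(s-10^{-4}r-\lambda)|X|\ge6|X|$ edges leaving $X$.

If $10^{-4}n<|X|\le n/2$, at least $r|X|/3$ edges outside the factors leave $X$. Each $H_i$ receives at least $10^{-4}r|X|$ of them, except with probability $e^{-crn}$ for an absolute $c>0$. For large $r$, this permits a union bound over all $X$. By the Chernoff and bounded-differences inequalities, whp at most $2rne^{-r/1200}\le10^{-4}n$ edges are cancelled. At least $6|X|$ edges remain. ■

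**Proof of Lemma 6.** Take a large constant $\rho$ and a maximal set $Y$ of nodes at pairwise distance greater than $2\rho$ in $H_i$. Ball growth gives $|Y|\le n(1+1/r)^{-\rho}$. A breadth-first forest rooted at $Y$ divides the nodes into cells of radius at most $2\rho$ and size at most $k=r^{2\rho+1}$. Contracting the cells gives a multigraph that is a 1-expander.

By the theorem of Batson, Spielman and Srivastava [5], one can find in polynomial time a reweighted subgraph with $O(|Y|)$ edges in which each cut has between one and two times its original weight. Singleton cuts show that all weights are at most $2rk$. Without its weights, this subgraph is therefore a $1/(2rk)$-expander.

Keep one original edge for each of its edges. Add the forest paths that lead to the roots from the ends of these edges and from the nodes of $W$. The result has $O(\rho(|Y|+|W|))$ edges, with an absolute constant. This is at most $\eta n$ when $\rho$ is large and $\gamma$ is small.

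Within the result, each cell is connected. Let $X$ contain at most half of its nodes. If $X$ splits at least $|X|/(8r^2k^3)$ cells, each of them supplies a boundary edge. Otherwise, at least $|X|/(2k)$ cells lie inside $X$, and at least as many do not. At least $|X|/(4rk^2)$ kept edges join these two classes of cells, and at most $|X|/(8rk^2)$ of them meet split cells. In both cases $|\partial X|\ge|X|/(8r^2k^3)$. ■

**Proof of Lemma 8.** We begin with three estimates.

*Mixing in $G'$.* Let $J$ be the averaging matrix on darts. Let $\tilde B$ be the transition matrix on darts that also allows backtracking. Row and column sums give $\|B-\tilde B\|\le3/r$. The nonzero singular values of $\tilde B^2$ are those of the normalized adjacency matrix of $G'$. Since the deleted graph has maximum degree at most $r/100$, the second of these is at most $(\lambda+r/100)/(0.99r)$. For large $r$ we obtain

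$$\|B^2-J\|\le e^{-2},\qquad\text{and hence}\qquad\|B^s-J\|\le e^{1-s}.\tag{4}$$

*Parallel walks in $G$.* For $i\ge1$, an adjacency eigenvalue $2\sqrt q\,y$ gives the matrix $M_i$ the eigenvalue $q^{i/2}(U_i(y)-U_{i-2}(y)/q)$, where $U_i$ is the Chebyshev polynomial of the second kind [2]. For $|y|\le1+o(1)$ and $i=O(\log n)$, its absolute value is at most $n^{o(1)}q^{i/2}$. The trivial eigenvalue is $rq^{i-1}$. Therefore

$$\sum_{u,v}M_i(u,v)^2\le n^{o(1)}(q^{2i}+nq^i).\tag{5}$$

*Returns.* Follow $\sigma$ from a uniformly random dart, whose head we call $v$. We claim that

$$\Pr(\text{the trail returns to }v\text{ within }\log^3n\text{ steps})=o(1).\tag{6}$$

Expose $\sigma$ along the trail until the first return. At successive visits to a node of degree $d$, there are $d-1,d-3,\dots$ choices. The product of the first $i$ of these numbers is at least $(d/e)^i\ge(r/3)^i$. A specified trail with $j$ steps thus has probability at most $(3/r)^j$. Also, $G$ has at most $r^j/n+\lambda^j$ walks of length $j$ between any two nodes, even when backtracking is allowed.

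Let $j_0=\lceil(\log\log n)^2\rceil$ and fix $k$. By the theorem of Abért, Glasner and Virág [1], every local limit of a nearly Ramanujan sequence is a tree. Hence only $o(n)$ nodes lie on cycles of length at most $k$, and a return by time $k$ has probability $o(1)$. A first return at a time in $(k,j_0]$ has probability at most

$$\sum_{k<j\le j_0}3^j\big(1/n+(\lambda/r)^j\big)\le2^{-k}+o(1).$$

If the first return is later, consider the first time $j$ at which the trail is at a node it visited more than $j_0$ steps before. Condition on the trail up to time $j-j_0$. By the choice of $j$, the nodes at which the next $j_0$ steps are taken have received at most $j_0$ earlier visits in total. Each admissible continuation therefore has probability at most $(9/r)^{j_0}$. Summing over $j$ and the revisited node gives at most

$$\log^6n\cdot9^{j_0}\big(1/n+(\lambda/r)^{j_0}\big)=o(1).$$

Letting $k\to\infty$ proves (6).

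*Part (a).* Since $\sigma$ permutes the darts, the number of darts whose walk violates (F1) is at most

$$\frac{2\ell\cdot r\zeta n}{\beta\log n}\le\frac{\varepsilon n}{2\log r}.$$

By (6), the walk of a uniformly random dart has $o(\ell)$ repeated nodes in expectation. It therefore violates (F2) with probability $o(1)$.

A walk $P$ with $j$ steps that satisfies (F1) obeys $B(P)\le n^{\beta/10}q^{-j}$. If it also satisfies (F2), then $w_0(P)\le n^\delta B(P)$, as in (1).

Fix $i\le t$. By (5), at most $n^{1-2\alpha+o(1)}q^i$ non-backtracking walks with $i$ edges have ends $u,v$ with $M_i(u,v)>n^{3\alpha}$. So the probability that (F1) and (F2) hold but (F3) fails is at most $n^{-2\alpha+\beta/10+\delta+o(1)}=o(1)$. This includes a union bound over positions and lengths.

For (F4), let $t_0=\lceil\log_qn\rceil$. Let $\mu_a(b)$ be the sum of $B(P)$ over the walks from $a$ to $b$ that have $t_0$ steps and satisfy (F1). By (5),

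$$\sum_a\|\mu_a\|^2\le n^{\beta/5+o(1)}.$$

The set $X_a=\{b:B^t(a,b)>n^{2\delta-1}\}$ has at most $n^{1-2\delta}$ elements. Since $t-t_0\ge\beta\log n-1$, estimate (4) gives

$$(\mu_aB^{t-t_0})(X_a)\le n^{-2\delta}+e^2\,n^{1/2-\beta}\|\mu_a\|.$$

The average of the right side over $a$ is at most $n^{-2\delta}+n^{-0.9\beta+o(1)}$. Multiply by the factor $n^\delta$ from (1) and sum over the $O(\log n)$ positions. This shows that, with probability $1-o(1)$, the walk does not satisfy (F1) and (F2) while violating (F4). Markov's inequality completes part (a).

*Part (b).* At least a fraction $\kappa/2$ of the darts have their heads in $R$. By (4), $B^2$ contracts every vector supported on the other darts by a factor of at most $\sqrt{1-\kappa/4}$. The probability that the stationary $B$-walk avoids $R$ for $K$ steps therefore decays exponentially in $K$.

This walk can be coupled with the $\sigma$-trail until the first repeated node. By (6), a repetition within $K+1$ steps has probability $o(1)$. For a suitable $K$, the expected number of exceptional darts is thus at most $\varepsilon n/(2\log r)$. Changing the pairing at one node changes this number by at most $rK$, so the bounded-differences inequality applies.

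*Part (c).* By (6), the first $\lfloor\log^3n\rfloor$ edges of the trail from a random dart are distinct with probability $1-o(1)$. The seeds are independent of $\sigma$, so these edges then include a seed with probability $1-o(1)$. Markov's inequality completes the proof. ■
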